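\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\io}{\mathcal{O}}
\newcommand{\pat}{\mathcal{P}}
\newcommand{\NP}{\mathcal{N}_\succeq^{\pat}}
\newcommand{\eps}{\varepsilon}
\newcommand{\symm}{\textnormal{Sym}}
\newcommand{\rank}{\textnormal{rank}}
\newcommand{\range}{\textnormal{range}}
\newcommand{\trace}{\textnormal{trace}}

\title{Existence and size of sparse solutions of the non-symmetric semidefinite Procrustes problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X,B\in\R^{n\times m}$. The non-symmetric positive semidefinite Procrustes (NSPSDP) problem minimizes $\|AX-B\|_F^2$ under the constraint $A+A^\top\succeq0$. Gillis and Sicilia (Lin.\ Alg.\ Appl., 2025) proved that it always has a solution, and that the symmetric part of the minimum-norm solution has minimum rank. We determine how far these results extend when some off-diagonal entries of $A$ must be zero. For each $m\geq2$, a solution exists for all data if and only if the pattern of $A$ is symmetric and chordal. Among these patterns, only the block diagonal ones keep the rank property. For any pattern, an objective value within $\eps$ of the infimum can be reached with norm $\io(\eps^{-(2^{n-r}-1)})$, where $r=\rank(X)$. We construct examples with data in $\{0,\pm1\}$ that need exactly this exponent, whenever $0<n-r<4\lfloor r/4\rfloor^2$. With symmetric patterns we obtain the exponent $2^{n-\io(\sqrt n)}$. Finally, for a non-symmetric pattern of order $n=3d+2$ and $m=2$, the required norm is of order $\eps^{-(2^d-1)}$ on a nonempty open set of data.
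\end{abstract}

\noindent\textbf{Keywords.} Procrustes problem, sparsity pattern, chordal graphs, minimum-norm solutions.

\section{Introduction}

A Procrustes problem looks for a matrix $A$, in a prescribed set, such that $AX$ is as close as possible to $B$, where $X,B\in\R^{n\times m}$ are given. Whether such a matrix exists depends on the set. For the symmetric positive semidefinite matrices the infimum may not be attained \cite{GSh}. For the cone
\[
\mathcal{N}_\succeq^n:=\{A\in\R^{n\times n}:\symm(A)\succeq0\},\qquad \symm(A):=\tfrac12(A+A^\top),
\]
we get the non-symmetric positive semidefinite Procrustes (NSPSDP) problem. It is used to estimate the compliance or stiffness matrix of a passive structure from $m$ measurements \cite{Kri,BGS}. Gillis and Sicilia \cite{GSi} proved that its infimum is always attained. They also explained why the opposite had been claimed in \cite{BGS}: the proof there forces a block of $A$, in a suitable basis, to vanish. This constraint can destroy attainment, and then the norm of the approximate solutions diverges.

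In \cite{BGS} the zeros were accidental. However, zeros are often part of the model, since a stiffness matrix only couples neighbouring nodes. This raises two questions. Which zeros can be imposed without losing the results of \cite{GSi}? When they are lost, how large must an approximate solution be?

In this paper, a \emph{pattern} of order $n$ is a set $\pat\subseteq\{1,\dots,n\}^2$ that contains all the pairs $(i,i)$. Let $\R^\pat$ be the space of matrices that vanish outside $\pat$, and let $\NP:=\mathcal{N}_\succeq^n\cap\R^\pat$. The sparse NSPSDP problem is
\begin{equation}\tag{$\mathcal{SP}$}\label{SP}
\gamma:=\inf_{A\in\NP}\|AX-B\|_F^2 .
\end{equation}
We call $A\in\NP$ an \emph{$\eps$-solution} if $\|AX-B\|_F^2\leq\gamma+\eps$, and for $\eps>0$ we set
\[
R(\eps):=\min\{\|A\|_F: A\text{ is an $\eps$-solution}\}.
\]
The infimum is attained if and only if $R(\eps)$ stays bounded as $\eps\to0$. A pattern is \emph{symmetric} if $(i,j)\in\pat$ implies $(j,i)\in\pat$. Its off-diagonal pairs then form a graph. We call the pattern \emph{chordal} if this graph has no induced cycle of length four or more.

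\subsection{Contributions and outline of the paper}

We first find the exact range of validity of the two main results of \cite{GSi}. For $m\geq2$, problem \eqref{SP} has a solution for all data if and only if $\pat$ is symmetric and chordal; for $m=1$, symmetry is the only condition (Theorem~\ref{thm:chordal}). Among the symmetric chordal patterns, the minimum-norm solution always has a symmetric part of minimum rank if and only if the graph is a disjoint union of cliques (Theorem~\ref{thm:rank}).

We then quantify the failure. In the cases treated in \cite{GSh,BGS}, a norm of order $1/\eps$ is enough for an $\eps$-solution. For a general pattern we have $R(\eps)=\io(\eps^{-(2^{n-r}-1)})$, where $r=\rank(X)$ (Theorem~\ref{thm:upper}). This follows from standard arguments and may look very pessimistic. We show that it is not.
\begin{itemize}
\item The exponent $2^{n-r}-1$ is attained whenever $0<n-r<4\lfloor r/4\rfloor^2$. Symmetric patterns reach the exponent $2^{n-\io(\sqrt n)}$ (Theorem~\ref{thm:sharp}).
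\item For a non-symmetric pattern of order $n=3d+2$, and with only two measurements, the exponent equals $2^d-1$ on a nonempty open set of data (Theorem~\ref{thm:open}). There, small perturbations of the data do not help.
\end{itemize}

Section~\ref{sec:overview} discusses earlier work and collects our tools. Section~\ref{sec:exist} is about the existence and the rank of the solutions. Section~\ref{sec:norm} is about the growth of $R(\eps)$.

\section{An overview of attainment and sparse semidefinite matrices}\label{sec:overview}

We denote by $x_i\in\R^m$ the $i$th row of $X$, and by $e_i$ the $i$th unit vector. The \emph{form} of a square matrix $A$ is the function $v\mapsto v^\top Av$. The constants in $\io(\cdot)$ may depend on $\pat$, $X$ and $B$. We let
\[
\mathcal{K}:=\{AX:A\in\NP\}.
\]
The infimum of \eqref{SP} is attained for every $B$ if and only if the convex cone $\mathcal K$ is closed. When it is attained, the solutions form a closed convex set, so there is a unique solution $A_\star$ of minimum Frobenius norm.

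\subsection{The NSPSDP problem}

We start from the following result.

\begin{thm}\cite[Theorems 3.1 and 3.4]{GSi}\label{thm:GS}
If $\pat=\{1,\dots,n\}^2$, then the infimum of \eqref{SP} is attained for all $X$ and $B$. The rank of $\symm(A_\star)$ is at most $\rank(X)$, and no solution has a symmetric part of smaller rank.
\end{thm}

General criteria for the closedness of a linear image of a cone are given by Pataki \cite{Pat}. The image of a fixed closed convex cone under a generic linear map is closed \cite{BM}. This does not apply here, because the maps $A\mapsto AX$ form a small family.

\subsection{Sparse positive semidefinite matrices}

The closest results that we know concern positive semidefinite matrix completion. Drusvyatskiy, Pataki and Wolkowicz \cite{DPW} determined when a coordinate projection of the semidefinite cone is closed. It is closed for every graph if the whole diagonal is specified. Tanigawa \cite{Tan} proved that the completion problems on a graph all have singularity degree at most one exactly when the graph is chordal. He also found graphs with singularity degree at least $\lfloor(n-1)/3\rfloor$. These results concern a different problem and do not decide the closedness of $\mathcal K$, which also depends on the skew-symmetric part of $A$. For instance, Tanigawa's obstruction on cycles needs degenerate data, whereas ours does not (Lemma~\ref{lem:cycle}).

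We need two classical facts. The first is the clique decomposition.

\begin{lem}\cite{AHMR}\label{lem:AHMR}
Let $\pat$ be symmetric and chordal. Every symmetric positive semidefinite $H\in\R^\pat$ is a sum $\sum_C H_C$ over the maximal cliques $C$, where $H_C\succeq0$ vanishes outside $C\times C$.
\end{lem}

The second is the stress matrix of a straightened cycle, familiar from rigidity theory \cite{Con}; see also \cite{Buhl} for the role of such configurations in statistics. We say that $X\in\R^{n\times2}$ is \emph{ordered} if $x_i=w_i(1,s_i)^\top$ with $w_i>0$ and $s_1<\dots<s_n$. The ordered matrices form an open set, and any two rows of an ordered matrix are linearly independent.

\begin{lem}\label{lem:stress}
Let $X$ be ordered and let $i_1<\dots<i_\ell$, with $\ell\geq3$. There is a symmetric matrix $\Omega\succeq0$, supported on the vertices and edges of the cycle $(i_1,\dots,i_\ell)$, such that $\Omega v=0$ if and only if $v$ agrees at $i_1,\dots,i_\ell$ with a vector of $\range(X)$. In particular $\Omega X=0$.
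\end{lem}
\begin{proof}
Set $f_i=v_i/w_i$ and define $\Omega$ by
\[
v^\top\Omega v=\sum_{k=1}^{\ell-1}\frac{(f_{i_{k+1}}-f_{i_k})^2}{s_{i_{k+1}}-s_{i_k}}-\frac{(f_{i_\ell}-f_{i_1})^2}{s_{i_\ell}-s_{i_1}} .
\]
By the Cauchy--Schwarz inequality this is nonnegative. It vanishes exactly when $f_i$ is an affine function of $s_i$ on the cycle.
\end{proof}

\subsection{Facial reduction}

Exponents of the type $2^d$ appear in Sturm's error bounds for linear matrix inequalities \cite{Stu}. They also appear in Khachiyan's chain of inequalities $t_{j+1}\geq t_j^2$, whose role in semidefinite programming is analysed by Pataki and Touzov \cite{PT}. Our examples produce such a chain using only zeros in $A$ and the product $AX$.

The next lemma is a quantitative version of a known construction from facial reduction; compare \cite{LMT} and \cite[Lemma 2]{PT}. A \emph{chain of length $d$} consists of subspaces $\{0\}\neq V_0\subsetneq V_1\subsetneq\dots\subsetneq V_d=\R^n$ and matrices $\Omega_1,\dots,\Omega_d\in\R^\pat$ such that, for each $k$, we have $\Omega_kX=0$, the form of $\Omega_k$ is nonnegative on $V_k$, and its set of zeros in $V_k$ is $V_{k-1}$.

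\begin{lem}\label{lem:chain}
Consider a chain of length $d$, and let $A_0\in\R^\pat$ have a nonnegative form on $V_0$. For every $\delta\in(0,1]$ there is $A\in\NP$ with
\[
AX=A_0X+\delta X,\qquad \|A\|_F=\io\big(\delta^{-(2^d-1)}\big).
\]
In particular $A_0X$ belongs to the closure $\overline{\mathcal K}$.
\end{lem}
\begin{proof}
Let $F_0=A_0+\delta I$. We construct $F_k$ such that $v^\top F_kv\geq2^{-k}\delta\|v\|^2$ on $V_k$. Given $F_{k-1}$, put $\eta=2^{1-k}\delta$ and $f=\|F_{k-1}\|_2\geq\eta$. Write $v\in V_k$ as $v'+w$, with $v'\in V_{k-1}$ and $w\perp V_{k-1}$. Then $v^\top\Omega_kv=w^\top\Omega_kw\geq\omega_k\|w\|^2$ for a constant $\omega_k>0$. The matrix $F_k:=F_{k-1}+\frac{4f^2}{\eta\omega_k}\Omega_k$ satisfies
\[
v^\top F_kv\geq\eta\|v'\|^2-2f\|v'\|\|w\|+\Big(\frac{4f^2}{\eta}-f\Big)\|w\|^2
\geq\frac\eta2\|v'\|^2+\Big(\frac{2f^2}{\eta}-f\Big)\|w\|^2\geq\frac\eta2\|v\|^2 .
\]
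Moreover $\|F_k\|_2=\io(\|F_{k-1}\|_2^2/\delta)$, so that $\|F_k\|_2=\io(\delta^{-(2^k-1)})$ by induction. We take $A=F_d$.
\end{proof}

\section{Existence of solutions for the sparse NSPSDP problem}\label{sec:exist}

We begin with the positive result. Its proof applies, on each clique, the completion by a skew-symmetric border that is used in \cite[Section 3]{GSi}.

\begin{lem}\label{lem:positive}
Let $\pat$ be symmetric and chordal. For every $X$ there is a constant $\kappa$ such that, for every $B$, problem \eqref{SP} has a solution with $\|A_\star\|_F\leq\kappa\|B\|_F$.
\end{lem}
\begin{proof}
We may assume $X\neq0$. Let $A\in\NP$. Since $\pat$ is symmetric, the symmetric and skew-symmetric parts of $A$ both lie in $\R^\pat$. By Lemma~\ref{lem:AHMR} we have $A=\sum_CH_C+S$, with $S\in\R^\pat$ skew-symmetric.

Let $X_C$ be obtained from $X$ by setting the rows outside $C$ to zero. Let $\Pi_C$ be the orthogonal projector onto $\range(X_C)$, and define
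\[
H_C':=\Pi_CH_C\Pi_C\succeq0,\qquad S_C:=H_C\Pi_C-\Pi_CH_C=-S_C^\top .
\]
Both matrices vanish outside $C\times C$, and $(H_C'+S_C)X=H_CX_C=H_CX$. Hence, with $H'=\sum_CH_C'$, the equation
\begin{equation}\label{eq:skew}
S'X=AX-H'X
\end{equation}
has a skew-symmetric solution $S'\in\R^\pat$. Let $\sigma$ be the smallest nonzero singular value among all the matrices $X_C$. Then
\[
\sigma^2\|H'\|_F\leq\sigma^2\sum_C\trace(H_C')\leq\sum_C\trace(X_C^\top H_C'X_C)=\trace(X^\top AX)\leq\|X\|_F\|AX\|_F .
\]
The least-norm skew-symmetric solution $S'\in\R^\pat$ of \eqref{eq:skew} depends linearly on the right-hand side. Thus $A'=H'+S'\in\NP$ satisfies $A'X=AX$ and $\|A'\|_F\leq\kappa\|AX\|_F$, where $\kappa$ depends only on $\pat$ and $X$. It follows that $\mathcal K$ is closed. Finally, the projection of $B$ onto the cone $\mathcal K$ has norm at most $\|B\|_F$.
\end{proof}

Our main counterexamples use data for which an $\eps$-solution must act on $X$ almost like a skew-symmetric matrix.

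\begin{lem}\label{lem:test}
Let $\hat B\in\overline{\mathcal K}$ be such that $X^\top\hat B$ is skew-symmetric. Let $B=\hat B-XM$, where $M$ is symmetric and $M\succeq\mu I$ with $\mu>0$. Then $\gamma=\|XM\|_F^2$. Moreover, for $\eps\geq0$, every $\eps$-solution satisfies
\begin{equation}\label{eq:test}
\|AX-\hat B\|_F\leq\sqrt\eps,\qquad\|e_i^\top(A+A^\top)X\|\leq\sqrt{2\eps A_{ii}/\mu}\quad\text{for all }i .
\end{equation}
\end{lem}
\begin{proof}
Let $A\in\NP$ and $H=\symm(A)$. Since $\trace(MX^\top\hat B)=0$, we have
\[
\|AX-B\|_F^2=\|XM\|_F^2+\|AX-\hat B\|_F^2+2\,\trace(MX^\top HX).
\]
The last two terms are nonnegative, and they tend to zero when $AX\to\hat B$. This gives $\gamma$ and the first inequality. It also gives $\trace(X^\top HX)\leq\eps/(2\mu)$. The Cauchy--Schwarz inequality for $H$ yields $\|e_i^\top HX\|^2\leq A_{ii}\,\trace(X^\top HX)$, and the second inequality follows.
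\end{proof}

Data of this shape are not exceptional. If $X$ is ordered, the Lyapunov equation
\begin{equation}\label{eq:lyap}
X^\top XM+MX^\top X=-(X^\top B+B^\top X)
\end{equation}
has a unique solution $M$, which is symmetric. The map $B\mapsto\hat B:=B+XM$ is a linear projection onto the space
\[
\mathcal Y_X:=\{Y\in\R^{n\times2}:X^\top Y\text{ is skew-symmetric}\},\qquad\dim\mathcal Y_X=2n-3,
\]
and it depends continuously on $X$. On the open set where $X^\top B+B^\top X\prec0$, we have $M\succ0$.

\begin{lem}\label{lem:cycle}
Let $\pat$ be symmetric, and assume that its graph contains the cycle $(1,2,\dots,n)$ and has at most $2n-4$ edges. Let $X$ be ordered. Then, for almost every $B$ with $X^\top B+B^\top X\prec0$, the infimum of \eqref{SP} is not attained.
\end{lem}
\begin{proof}
Write $B=\hat B-XM$ as above. Each row of $\pat$ has at least two positions, so there is $A_0\in\R^\pat$ with $A_0X=\hat B$. Its form vanishes on $V_0=\range(X)$. Lemma~\ref{lem:stress}, applied to the whole cycle, provides a chain of length one. Hence $\hat B\in\overline{\mathcal K}$ by Lemma~\ref{lem:chain}.

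Suppose that $A$ is a solution. By \eqref{eq:test} with $\eps=0$, we have $AX=\hat B$ and $\symm(A)X=0$. Thus $\hat B=SX$ for a skew-symmetric $S\in\R^\pat$. The matrices $SX$ form a subspace of $\mathcal Y_X$ of dimension at most $2n-4$, which is a proper subspace. So $B$ lies in a set of measure zero.
\end{proof}

The lemma covers every cycle of length at least four. With the nodes numbered along a Hamiltonian cycle, it also covers the $p\times q$ grid when $p,q\geq2$ and $pq$ is even, since this grid has $2n-p-q$ edges.

Counterexamples extend from a subset $I$ of the indices to the whole pattern. Indeed, if the rows of $X$ and $B$ outside $I$ are zero, then
\begin{equation}\label{eq:pad}
\|AX-B\|_F^2=\|A_{II}X_I-B_I\|_F^2+\|A_{I^cI}X_I\|_F^2 .
\end{equation}
Hence the problem restricted to $I$ has the same infimum. Solutions restrict to solutions, and solutions of the restricted problem extend by zeros. Appending zero columns to $X$ and $B$ changes nothing either.

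\begin{thm}\label{thm:chordal}
Let $\pat$ be a pattern and let $m$ be fixed. The infimum of \eqref{SP} is attained for all $X,B\in\R^{n\times m}$
\begin{enumerate}
\item if and only if $\pat$ is symmetric, when $m=1$;
\item if and only if $\pat$ is symmetric and chordal, when $m\geq2$.
\end{enumerate}
\end{thm}
\begin{proof}
Suppose that $(i,j)\in\pat$ and $(j,i)\notin\pat$. Take $X=e_j$ and $B=e_i$, with zero columns appended if needed. For $\delta>0$, the matrix $\delta e_je_j^\top+e_ie_j^\top+\frac1{4\delta}e_ie_i^\top$ lies in $\NP$ and has residual $\delta$, so $\gamma=0$. A solution would have $A_{jj}=0$ and $A_{ij}+A_{ji}=1$, which contradicts $\symm(A)\succeq0$. Hence symmetry is necessary for every $m$.

For $m\geq2$, chordality is sufficient by Lemma~\ref{lem:positive}. It is necessary by Lemma~\ref{lem:cycle}, applied to an induced cycle, and \eqref{eq:pad}.

Now let $m=1$, let $\pat$ be symmetric, and write $X=x$. Let $I_1,\dots,I_p$ be the connected components of the graph induced on the support of $x$. Let $I_0$ be the set of indices outside the support that have no neighbour in it. We claim that
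\[
\mathcal K=\{b:\ b_{I_0}=0,\ \ x_{I_k}^\top b_{I_k}\geq0\text{ for }k=1,\dots,p\},
\]
which is closed. The inclusion $\subseteq$ follows from $(Ax)_{I_0}=0$ and $(Ax)_{I_k}=A_{I_kI_k}x_{I_k}$. Conversely, diagonal matrices show that $\mathcal K$ contains each $x_{I_k}$, extended by zeros. Skew-symmetric matrices show that it contains $\pm(x_je_i-x_ie_j)$ for each edge $ij$. By connectivity, the edges inside $I_k$ give all the vectors supported on $I_k$ and orthogonal to $x$. The edges that leave the support give $\pm e_i$ for every $i$ outside $I_0\cup\dots\cup I_p$.
\end{proof}

\subsection{Minimum-norm solutions for chordal patterns}

For a symmetric chordal pattern the matrix $A_\star$ always exists, but the rank property of Theorem~\ref{thm:GS} is much more fragile.

\begin{thm}\label{thm:rank}
Let $\pat$ be symmetric and chordal. The matrix $\symm(A_\star)$ has minimum rank among the symmetric parts of the solutions, for all data, if and only if the graph of $\pat$ is a disjoint union of cliques. For the star on $n\geq3$ vertices, there are data with $m=1$ for which the minimum rank is $1$ and $\rank(\symm(A_\star))\geq n-1$.
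\end{thm}
\begin{proof}
For a disjoint union of cliques, the problem splits into unconstrained NSPSDP problems, and Theorem~\ref{thm:GS} applies to each of them. Any other graph contains an induced star on three vertices. By \eqref{eq:pad}, it is therefore enough to prove the last statement.

Let $1$ be the centre of the star, let $X$ be the all-ones vector, and let $B=X-e_1$. The matrices
\[
I-e_1e_1^\top\qquad\text{and}\qquad(n-1)e_1e_1^\top+Be_1^\top-e_1B^\top
\]
lie in $\NP$ and map $X$ to $B$. The first shows that $\|A_\star\|_F^2\leq n-1$. The second has a symmetric part of rank $1$, which is the minimum because $X^\top B\neq0$.

Since $A_\star$ is unique, it is invariant under permutations of the leaves. So its block on the leaves is $hI_{n-1}$ for some $h\geq0$. If $h=0$, then for each leaf $j$ we get $(A_\star)_{j1}=1$ from $A_\star X=B$, and $(A_\star)_{1j}=-1$ from semidefiniteness. This gives $\|A_\star\|_F^2\geq2(n-1)$, a contradiction. Hence $h>0$, and the rank of $\symm(A_\star)$ is at least $n-1$.
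\end{proof}

\begin{rem}
For the $3\times3$ tridiagonal pattern, $A_\star$ is also discontinuous in $B$. Take $X=(e_1\ e_2)$, and let $B$ consist of the first two columns of
\[
\begin{pmatrix}\delta^2&\delta&0\\ \delta&1&a\\0&1&b\end{pmatrix}.
\]
The solutions are the matrices of this shape in $\NP$. For $\delta\neq0$, their form vanishes at $(1,-\delta,0)^\top$, which forces $a=-1$. For $\delta=0$, the pair $(a,b)=(0,\frac14)$ is feasible, so $A_\star$ has $|a|\leq\frac14$.
\end{rem}

\section{The norm of approximate solutions}\label{sec:norm}

We now turn to arbitrary patterns. Facial reduction gives the following bound.

\begin{thm}\label{thm:upper}
For every pattern and all $X,B\in\R^{n\times m}$ with $\rank(X)=r$, we have $R(\eps)=\io(\eps^{-(2^{n-r}-1)})$ as $\eps\to0$.
\end{thm}
\begin{proof}
We may assume $X\neq0$. Let $\mathcal L=\{D\in\R^\pat:DX=0\}$, and start from the subspace $\R^n$. While some $\Omega\in\mathcal L$ has a form that is nonnegative and not identically zero on the current subspace, replace the subspace by the zeros of this form in it. All these subspaces contain $\range(X)$, so the process stops after $d\leq n-r$ steps. In reverse order, it yields a chain of length $d$. The space $\mathcal L_0$ of the forms of $\mathcal L$, restricted to $V_0$, contains no nonnegative form except zero.

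Let $\hat B$ be the projection of $B$ onto $\overline{\mathcal K}$, and take $A_\ell\in\NP$ with $A_\ell X\to\hat B$. Write $A_\ell=E_\ell+D_\ell$, with $D_\ell\in\mathcal L$ and $E_\ell\in\R^\pat\cap\mathcal L^\perp$. The map $E\mapsto EX$ is injective on the latter space. Hence $E_\ell$ converges to some $E\in\R^\pat$ with $EX=\hat B$.

The forms of the matrices $D_\ell$, restricted to $V_0$, are bounded. Otherwise, after normalization, a subsequence would converge to a nonzero nonnegative element of $\mathcal L_0$. So a subsequence converges to the restricted form of some $D\in\mathcal L$. The matrix $A_0=E+D$ has a nonnegative form on $V_0$, and $A_0X=\hat B$. Lemma~\ref{lem:chain} now gives $A\in\NP$ of norm $\io(\delta^{-(2^d-1)})$ with
\[
\|AX-B\|_F^2=\|\hat B-B+\delta X\|_F^2\leq\gamma+\io(\delta).
\]
We conclude by taking $\delta$ proportional to $\eps$.
\end{proof}

Both of our lower bounds end with the same recursion.

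\begin{lem}\label{lem:rec}
Let $K\geq1$ and $0<\eps\leq1/(16K^2)$. Let $t_1,\dots,t_d\geq0$ satisfy
\[
t_1\geq\frac1{K\eps},\qquad t_j\leq K\big(1+\sqrt{\eps t_j}+\sqrt{\eps t_{j+1}}\big)\quad\text{for }j<d .
\]
Then $t_d\geq(4K^2\eps)^{-(2^d-1)}$.
\end{lem}
\begin{proof}
Let $\theta=1/(4K^2\eps)\geq4$. We have $t_1\geq\theta$ and $t_1\geq4K$. If $t_j\geq4K$, then $K$ and $K\sqrt{\eps t_j}$ are both at most $t_j/4$. Hence $t_j/2\leq K\sqrt{\eps t_{j+1}}$, that is, $t_{j+1}\geq\theta t_j^2$. In particular $t_{j+1}\geq4K$, and the claim follows by induction.
\end{proof}

\subsection{An example with the largest possible exponent}

To match Theorem~\ref{thm:upper}, each of the $n-r$ rows of $X$ outside a basis must contribute one squaring. We attach these rows to the edges of a trail through the $r$ basic rows. Each edge carries one prescribed zero, which links two consecutive squarings.

\begin{thm}\label{thm:sharp}
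Let $r\geq4$ and $1\leq d<4\lfloor r/4\rfloor^2$. There exist
\begin{enumerate}
\item a pattern of order $n=r+d$, and
\item a symmetric pattern of order $n=2r+d$, whose graph is bipartite,
\end{enumerate}
each with data $X,B\in\{0,\pm1\}^{n\times r}$ and $\rank(X)=r$, such that
\[
R(\eps)\geq(36\,\eps)^{-(2^d-1)}\qquad\text{for all }0<\eps\leq1/144 .
\]
\end{thm}
\begin{proof}
\emph{The pattern and the data.} Let $k=2\lfloor r/4\rfloor$, and place the complete bipartite graph $K_{k,k}$ on $2k$ of the indices $1,\dots,r$. All its degrees are even, so it has an Euler circuit, with $k^2\geq d+1$ edges. Hence there is a walk $v_0,v_1,\dots,v_{d+1}$ that uses no edge twice. For $j=1,\dots,d$, set
\[
y_j=e_{v_j}+e_{v_{j+1}}\in\R^r,\qquad N_j=\{v_{j-1},v_j,v_{j+1}\}.
\]
Each $N_j$ has three elements. Let $Y\in\R^{d\times r}$ have rows $y_j$, and let $\mathcal D$ be the pattern of order $r$ that omits only the $d$ positions $(v_{j-1},v_j)$, for $j=1,\dots,d$. The pattern $\pat$ allows the matrices
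\[
A=\begin{pmatrix}D&C\\E&T\end{pmatrix},\qquad D\in\R^{\mathcal D},\qquad T=\textnormal{diag}(t_1,\dots,t_d),
\]
in which the $j$th column $c_j$ of $C$ and the $j$th row of $E$ are supported on $N_j$. With $J=e_{v_0}e_{v_1}^\top-e_{v_1}e_{v_0}^\top$, the data are
\[
X=\begin{pmatrix}I_r\\Y\end{pmatrix},\qquad\hat B=\begin{pmatrix}J\\0\end{pmatrix},\qquad B=\hat B-X .
\]
Note that $X^\top\hat B=J$ is skew-symmetric.

The upper block of $AX$ is $D+\sum_\ell c_\ell y_\ell^\top$. The only positions of $c_\ell y_\ell^\top$ that can be nonzero and join the two sides of $K_{k,k}$ are $(v_{\ell-1},v_\ell)$, $(v_\ell,v_{\ell+1})$ and $(v_{\ell+1},v_\ell)$. Since the walk uses no edge twice, we obtain, with $c_0=0$,
\begin{equation}\label{eq:link}
(CY)_{v_{j-1},v_j}=(c_j)_{v_{j-1}}+(c_{j-1})_{v_{j-1}},\qquad j=1,\dots,d .
\end{equation}
For the same reason, $J_{v_{j-1},v_j}$ equals $1$ for $j=1$ and $0$ for $j\geq2$.

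\emph{The matrix $\hat B$ belongs to $\overline{\mathcal K}$.} Given $\delta>0$, let $t_0=1$ and choose
\[
t_j=\frac{d\,t_{j-1}^2}{2\delta},\qquad c_j=t_{j-1}e_{v_{j-1}}-t_jy_j,\qquad E=-TY,\qquad D=J+\delta I-CY .
\]
By \eqref{eq:link}, we have $D\in\R^{\mathcal D}$. The blocks of $AX$ are $J+\delta I$ and $0$, so $AX\to\hat B$ as $\delta\to0$. Any vector of $\R^n$ can be written as $w=(u,\,Yu+z)$, and then
\begin{equation}\label{eq:form}
w^\top Aw=\delta\|u\|^2+\sum_{j=1}^d\big(t_{j-1}z_ju_{v_{j-1}}+t_jz_j^2\big)
\geq\delta\|u\|^2-\sum_{j=1}^d\frac{t_{j-1}^2}{4t_j}u_{v_{j-1}}^2\geq\frac\delta2\|u\|^2 .
\end{equation}
Hence $A\in\NP$.

\emph{The lower bound.} Now let $A$ be any $\eps$-solution. Lemma~\ref{lem:test} applies with $M=I$. Row $r+j$ of $A^\top X$ is $g_j:=c_j+t_jy_j$, and row $r+j$ of $AX$ has norm at most $\sqrt\eps$. Thus \eqref{eq:test} gives
\[
\|g_j\|\leq\sqrt\eps+\sqrt{2\eps t_j}.
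\]
Since $D$ vanishes at the omitted positions, \eqref{eq:test} and \eqref{eq:link} also give
\[
|(g_1)_{v_0}-1|\leq\sqrt\eps,\qquad|(g_{j+1})_{v_j}+(g_j)_{v_j}-t_j|\leq\sqrt\eps\quad\text{for }j<d .
\]
Consequently
\[
1\leq2\sqrt\eps+\sqrt{2\eps t_1},\qquad t_j\leq3\sqrt\eps+\sqrt{2\eps t_j}+\sqrt{2\eps t_{j+1}}\quad\text{for }j<d .
\]
For $\eps\leq1/144$, the first inequality yields $t_1\geq25/(72\eps)\geq1/(3\eps)$. Lemma~\ref{lem:rec} with $K=3$ gives $\|A\|_F\geq t_d\geq(36\eps)^{-(2^d-1)}$.

\emph{The symmetric pattern.} We duplicate the first $r$ indices. The allowed matrices and the data are
\[
\tilde A=\begin{pmatrix}D_0&C&D_1\\E&T&0\\D_2^\top&0&D_3\end{pmatrix},\qquad
\tilde X=\begin{pmatrix}I_r\\Y\\I_r\end{pmatrix},\qquad
\tilde B=\begin{pmatrix}J\\0\\0\end{pmatrix}-\tilde X,
\]
where $C,E,T$ have the same patterns as before, $D_0,D_3$ are diagonal, and $D_1,D_2\in\R^{\mathcal D}$. This pattern is symmetric, and every edge joins one of the first $r$ indices to one of the others.

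Given the matrix $A$ of \eqref{eq:form}, keep $C,E,T$ and take $D_0=D_3=-D_2=\tau I$ and $D_1=D-\tau I$. The blocks of $\tilde A\tilde X$ are $J+\delta I$, $0$ and $0$. The form of $\tilde A$ at $(w,\,u+z')$ equals
\[
w^\top Aw+u^\top Dz'+\tau\|z'\|^2 .
\]
By \eqref{eq:form}, it is nonnegative when $\tau\geq\|D\|_2^2/(2\delta)$. So Lemma~\ref{lem:test} applies again. For any allowed $\tilde A$, the upper block of $\tilde A\tilde X$ is $(D_0+D_1)+CY$, with $D_0+D_1\in\R^{\mathcal D}$. Row $r+j$ of $\tilde A^\top\tilde X$ is still $g_j$. Hence the proof of the lower bound is unchanged.
\end{proof}

In the first case $d=n-r$, so the exponent of Theorem~\ref{thm:upper} is attained. In the second case, for any $n\geq30$, the choice $r=4\lceil\sqrt n/2\rceil$ gives $d>n-4\sqrt n-8$.

\begin{rem}
The effect is visible in small dimension and at low accuracy. For $r=8$ and $d=10$, we get a problem of order $18$ in which every $\frac1{144}$-solution has a diagonal entry of at least $4^{1023}$. No such matrix can be stored in double precision.
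\end{rem}

\subsection{An open set of examples with two measurements}

The previous data are highly structured, and one might hope that noise removes the growth. We show that this is not true in general.

Let $d\geq1$ and $n=3d+2$. Define the pattern $\pat_d$ by listing the columns allowed in each row:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|}
\hline
Row & Allowed columns\\ \hline
$1$ & $1$, and $3k-1$ for $k=1,\dots,d+1$\\ \hline
$3k-1$, for $k=1,\dots,d+1$ & $1$, $3k-2$, $3k-1$, and $3k$ if $k\leq d$\\ \hline
$3k$, for $k=1,\dots,d$ & $3k-1$, $3k$, $3k+1$\\ \hline
$3k+1$, for $k=1,\dots,d$ & $1$, $3k$, $3k+1$, $n$\\ \hline
\end{tabular}
\end{center}
It has fewer than $4n$ positions. For an ordered $X$ and a matrix $Y\in\R^{n\times2}$ with rows $y_i$, let
\[
\psi(Y):=\det(x_2,x_4)\det(y_2,x_1)+\det(x_3,x_1)\det(y_3,x_4).
\]
This linear function does not vanish identically on $\mathcal Y_X$. To see this, take $y_2=x_2$, choose $y_1$ and $y_4$ so that $X^\top Y=0$, and set the other rows to zero.

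\begin{thm}\label{thm:open}
Let $\pat=\pat_d$ and let $X\in\R^{n\times2}$ be ordered. Assume that $X^\top B+B^\top X\prec0$ and $\psi(\hat B)\neq0$, where $\hat B=B+XM$ and $M$ solves \eqref{eq:lyap}. Then there are constants $c_1,c_2>0$ such that, for all small $\eps>0$,
\[
c_1\,\eps^{-(2^d-1)}\leq R(\eps)\leq c_2\,\eps^{-(2^d-1)} .
\]
The pairs $(X,B)$ that satisfy these assumptions form a nonempty open set.
\end{thm}
\begin{proof}
The last statement follows from the properties of the projection $B\mapsto\hat B$. For $k=1,\dots,d$, let $I_k=\{3k-1,3k,3k+1\}$. When $k$ is fixed, we write $p=3k-1$, $q=3k$, $j=3k+1$ and $p'=3k+2$.

\emph{The upper bound.} Let $V_k$ be the space of the vectors that agree, outside $I_1\cup\dots\cup I_k$, with a vector of $\range(X)$. Then $V_0=\range(X)$. Also $V_d=\R^n$, since only the indices $1$ and $n$ remain.

Fix $k$, and let $\Omega$ be the matrix of Lemma~\ref{lem:stress} for the cycle $(1,p,q,j,p')$. All its nonzero entries lie in $\pat_d$, except possibly the one at $(j,p')$. Write $x_{p'}=\alpha x_1+\beta x_n$ and set
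\[
\Omega_k:=\Omega+\Omega_{jp'}\,e_j(\alpha e_1+\beta e_n-e_{p'})^\top\in\R^{\pat_d}.
\]
Every $v\in V_k$ satisfies $v_{p'}=\alpha v_1+\beta v_n$, so $\Omega_kv=\Omega v$. Hence $\Omega_kX=0$, and the form of $\Omega_k$ is nonnegative on $V_k$. It vanishes at $v\in V_k$ exactly when $v$ agrees on the cycle with a vector of $\range(X)$. A vector of $\range(X)$ is determined by its entries at $1$ and $p'$, so this condition means $v\in V_{k-1}$. We thus have a chain of length $d$.

Each row of $\pat_d$ has at least two positions, so there is $A_0\in\R^{\pat_d}$ with $A_0X=\hat B$. Its form vanishes on $V_0$. By Lemma~\ref{lem:chain}, we have $\hat B\in\overline{\mathcal K}$, and Lemma~\ref{lem:test} applies. The matrix $A$ of Lemma~\ref{lem:chain} has objective value $\|XM+\delta X\|_F^2=\gamma+\io(\delta)$, which proves the upper bound.

\emph{The lower bound.} Let $A$ be an $\eps$-solution with $\eps\leq1$. Define
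\[
S=A-A^\top,\qquad t_k=\sum_{i\in I_k}A_{ii},\qquad\rho_k=1+\sqrt{\eps t_k},\qquad\lambda_k=A_{3k+2,3k+1}.
\]
By \eqref{eq:test}, the rows of $AX$, $A^\top X$ and $SX$ with index in $I_k$ have norm $\io(\rho_k)$. Since any two rows of $X$ are independent, a bound on a combination of two of them bounds both coefficients. We use this in steps 2 and 3 below.

\begin{enumerate}
\item Rows $2$ and $3$ of $SX$ are $S_{21}x_1+S_{23}x_3$ and $-S_{23}x_2+S_{34}x_4$. Hence $\psi(SX)=0$. On the other hand,
\[
SX=2\hat B+2(AX-\hat B)-(A+A^\top)X .
\]
So \eqref{eq:test} gives $|\psi(\hat B)|=\io(\sqrt\eps+\sqrt{\eps t_1})$. Since $\psi(\hat B)\neq0$, we get $t_1\geq c/\eps$ for a constant $c>0$ and all small $\eps$.

\item For $1\leq k\leq d$, row $j$ of $A^\top X$, row $q$ of $AX$ and row $p$ of $A^\top X$ are, respectively,
\[
A_{qj}x_q+A_{jj}x_j+\lambda_kx_{p'},\qquad
A_{qp}x_p+A_{qq}x_q+A_{qj}x_j,\qquad
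A_{1p}x_1+A_{pp}x_p+A_{qp}x_q .
\]
The first shows that $A_{qj}$ and $A_{jj}$ are $\io(\rho_k+|\lambda_k|)$. The second then gives the same bound for $A_{qp}$ and $A_{qq}$, and the third gives it for $A_{pp}$. Therefore $t_k=\io(\rho_k+|\lambda_k|)$.

\item For $2\leq k\leq d$, the position $(p-1,p)$ is not in $\pat_d$. So rows $q$ and $p$ of $SX$ are
\[
-S_{pq}x_p+S_{qj}x_j,\qquad S_{p1}x_1+\lambda_{k-1}x_{p-1}+S_{pq}x_q .
\]
The first gives $S_{pq}=\io(\rho_k)$, and the second then gives $\lambda_{k-1}=\io(\rho_k)$.
\end{enumerate}
Steps 2 and 3 yield $t_k=\io(\rho_k+\rho_{k+1})$ for $k<d$. Together with step 1, these are the assumptions of Lemma~\ref{lem:rec}, for some $K$ independent of $A$ and $\eps$. Since $t_d\leq3\|A\|_F$, the lower bound follows.
\end{proof}

\begin{rem}
The theorem applies, for example, when the first column of $X$ consists of ones and the second is increasing. The matrix $M\succ0$ can be arbitrarily small, so the open set contains data with arbitrarily small relative error $\sqrt\gamma/\|B\|_F$.
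\end{rem}

\section{Conclusion}

We have shown that, with two or more measurements, the existence theorem of Gillis and Sicilia \cite{GSi} extends exactly to the symmetric chordal patterns (Theorem~\ref{thm:chordal}). Among these, their rank property extends exactly to the block diagonal ones (Theorem~\ref{thm:rank}). For some other patterns, the norm of an $\eps$-solution must grow like a power of $1/\eps$ whose exponent is exponential in $n$ (Theorems~\ref{thm:sharp} and~\ref{thm:open}). Replacing a pattern by a symmetric chordal extension always restores a solution.

Two questions remain open. We do not know the largest exponent when $n-r\geq4\lfloor r/4\rfloor^2$. We also do not know whether a symmetric pattern can have an exponent larger than $1$ on an open set of data.

\begin{thebibliography}{99}
\bibitem{AHMR} Agler, J., Helton, J.W., McCullough, S., Rodman, L.: Positive semidefinite matrices with a given sparsity pattern. Linear Algebra Appl. \textbf{107} (1988)
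\bibitem{BGS} Baghel, M.K., Gillis, N., Sharma, P.: On the non-symmetric semidefinite Procrustes problem. Linear Algebra Appl. \textbf{648} (2022)
\bibitem{BM} Borwein, J.M., Moors, W.B.: Stability of closedness of convex cones under linear mappings. J. Convex Anal. \textbf{16} (2009)
\bibitem{Buhl} Buhl, S.L.: On the existence of maximum likelihood estimators for graphical Gaussian models. Scand. J. Statist. \textbf{20} (1993)
\bibitem{Con} Connelly, R.: Rigidity and energy. Invent. Math. \textbf{66} (1982)
\bibitem{DPW} Drusvyatskiy, D., Pataki, G., Wolkowicz, H.: Coordinate shadows of semidefinite and Euclidean distance matrices. SIAM J. Optim. \textbf{25} (2015)
\bibitem{GSh} Gillis, N., Sharma, P.: A semi-analytical approach for the positive semidefinite Procrustes problem. Linear Algebra Appl. \textbf{540} (2018)
\bibitem{GSi} Gillis, N., Sicilia, S.: Minimum-norm solutions of the non-symmetric semidefinite Procrustes problem. Linear Algebra Appl. \textbf{724} (2025). arXiv:2406.02203
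\bibitem{Kri} Krislock, N., Lang, J., Varah, J., Pai, D.K., Seidel, H.P.: Local compliance estimation via positive semidefinite constrained least squares. IEEE Trans. Robot. \textbf{20} (2004)
\bibitem{LMT} Louren\c{c}o, B.F., Muramatsu, M., Tsuchiya, T.: A structural geometrical analysis of weakly infeasible SDPs. J. Oper. Res. Soc. Japan \textbf{59} (2016)
\bibitem{Pat} Pataki, G.: On the closedness of the linear image of a closed convex cone. Math. Oper. Res. \textbf{32} (2007)
\bibitem{PT} Pataki, G., Touzov, A.: How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041 (2021)
\bibitem{Stu} Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. \textbf{10} (2000)
\bibitem{Tan} Tanigawa, S.: Singularity degree of the positive semidefinite matrix completion problem. SIAM J. Optim. \textbf{27} (2017)
\end{thebibliography}

\end{document}
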